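# Duality-based reformulations of bilevel optimization problems under feasibility tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel optimization problem with a convex lower level can be turned into a single-level problem via the lower-level KKT conditions or via Lagrange, Wolfe, or Mond–Weir duality. These reformulations are known to have very similar properties. We ask which problem they describe if their constraints hold only up to a tolerance that tends to zero. For polynomial lower-level objectives and bounded variables, we determine all the limit problems. The KKT and Lagrange dual reformulations return the bilevel problem. The Wolfe dual reformulation drops lower-level optimality entirely wherever the follower's objective is affine along some line, and the Mond–Weir dual reformulation does so wherever it is constant along some line. We also study the underlying duality question for more general convex programs. For polynomial data, and for semialgebraic data with a bounded solution set, the error in weak Wolfe duality is either at most linear in the tolerance or infinite for every positive tolerance. In the polynomial case, an explicit criterion separates the two alternatives. Finally, for linear bilevel problems, local minimizers of smooth penalty functions for the Wolfe dual reformulation solve the high-point relaxation.

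**MSC:** 90C25, 90C30, 90C31, 90C46

## 1 Introduction

In a bilevel optimization problem, a leader minimizes an objective function over the graph of the solution mapping of a follower's parametric problem. Most solution methods first replace this implicit constraint by explicit ones. For a convex follower, the classical choice is the Karush–Kuhn–Tucker (KKT) system. The resulting problem violates the Mangasarian–Fromovitz constraint qualification (MFCQ) and may have artificial local minimizers, see [5].

Another option is to impose primal feasibility, dual feasibility, and a vanishing duality gap. This has been done with the Lagrange dual in [14], with the Wolfe dual in [12], and with the Mond–Weir dual and an extended version of it in [13]. Dempe and Mehlitz [6] compared the first three of these approaches with the KKT reformulation. They found that all four preserve global minimizers, create artificial local minimizers, and violate MFCQ or, under a mild condition, its nonsmooth counterpart. They concluded that the four behave much alike in theory.

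That comparison concerns exactly feasible points, whereas a solver accepts points that are feasible up to a tolerance. Beck, Bienstock, Schmidt, and Thürauf [2] showed that, for any given tolerance, there is a small bilevel problem with a nonconvex follower for which this produces a large error. For linear bilevel problems, written with the linear programming dual, they obtained error bounds that are linear in the tolerance. It is therefore natural to ask:

> *Do the duality-based reformulations still describe the bilevel problem in the limit of vanishing feasibility tolerances? If not, which problem do they describe?*

We are not aware of earlier work on this question for the Wolfe and Mond–Weir reformulations. Both contain a free copy $z$ of the follower's variable, so one has to understand approximate stationary points of the Lagrangian that escape to infinity. Without constraints, this is the theory of asymptotically well behaved convex functions of Auslender and Crouzeix [1], for which every stationary sequence is minimizing. Convex polynomials have this property, see [11]. Stationary sequences of constrained problems are studied in [4]. In our setting, however, the multiplier varies freely and $z$ need not be even approximately feasible. Good behavior then fails already for linear programs.

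In this paper, we first determine when weak duality survives a tolerance. If the variables are bounded by linear constraints, we compute the critical tolerance for Wolfe duality and the limiting Mond–Weir dual value for arbitrary smooth convex data (Theorem 4.1). Without such bounds, we prove an all-or-nothing law for Wolfe duality with semialgebraic data (Theorem 4.3) and give a complete criterion for polynomial data (Theorem 4.7). We then identify the limit problems of the reformulations (Theorem 5.1) and show that the failure also affects local minimizers of penalty functions (Theorem 5.4). Thus, tolerances separate reformulations that the criteria of [6] do not distinguish.

Section 2 collects facts about convex functions and polynomials, and Section 3 introduces the reformulations. Inexact duality is studied in Section 4. Section 5 returns to the bilevel problem and ends with a comparison. Section 6 concludes.

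## 2 Preliminaries

### 2.1 Notation and two elementary facts

We use the Euclidean norm. Inequalities and minima involving vectors are understood componentwise. For a differentiable convex function $h\colon\mathbb R^m\to\mathbb R$, let
$$B_h(y,z):=h(y)-h(z)-\nabla h(z)^\top(y-z)\ge0,\qquad \tilde h(y):=B_h(y,0).$$
We call $h$ *affine* (*constant*) *along* $d$ if $s\mapsto h(y+sd)$ is affine (constant) for some $y$. It is then affine for every $y$, with the same slope, see [15, Theorem 8.8].

If $\Phi$ is differentiable and $z$ is a local minimizer of $\Phi+\varepsilon\|\cdot-z^0\|$, then $\|\nabla\Phi(z)\|\le\varepsilon$. We use this device, familiar from Ekeland's principle [8], to produce approximate stationary points.

**Lemma 2.1.** *Let $h$ be convex and differentiable, let $\|z^k\|\to\infty$, and let $B_h(y,z^k)=O(\|z^k\|)$ for some $y$. Then $\nabla h(z^k)=o(\|z^k\|)$, and $B_h(y',z^k)-B_h(y,z^k)=o(\|z^k\|)$ for each $y'$.*

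*Proof.* We have
$$0\le B_h(y',z)=B_h(y,z)+h(y')-h(y)-\nabla h(z)^\top(y'-y).$$
Letting $y'$ range over the ball of radius $\rho$ around $y$ gives $\rho\|\nabla h(z)\|\le B_h(y,z)+C_\rho$ with $C_\rho$ independent of $z$. As $\rho$ is arbitrary, the first claim follows. The identity above then yields the second. ∎

### 2.2 Convex polynomials at infinity

**Lemma 2.2.** *Fix a bound $D$ on the degree.*

(a) *There is $C>0$ such that $\tilde h(z)\le C\,B_h(0,z)$ for all $z$ and all convex polynomials $h$ of degree at most $D$.*

(b) *Let $h_k\to h$ coefficientwise be such polynomials, and let $t_k:=\|w^k\|\to\infty$ and $w^k/t_k\to d$. If $B_{h_k}(y,y+w^k)=o(t_k)$ for some $y$, then $h$ is affine along $d$. If also $h_k(y+w^k)=o(t_k)$, then $h$ is constant along $d$.*

*Proof.* For a convex polynomial $\pi(s)=\sum_{j\le D}a_js^j$ and $t>0$,
$$\pi(0)-\pi(t)+t\pi'(t)=\int_0^ts\,\pi''(s)\,ds=\int_0^1\sigma\,\Big|\sum_{j\ge2}j(j-1)a_jt^j\sigma^{j-2}\Big|\,d\sigma.$$
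The right-hand side is a norm of the vector $(a_jt^j)_{j\ge2}$, so it is at least $C^{-1}\sum_{j\ge2}|a_j|t^j$. Taking $\pi(s)=h(sz)$ and $t=1$ proves (a).

For (b), write $h_k(y+sw^k/t_k)=\sum_ja_{k,j}s^j$. The estimate gives $a_{k,j}t_k^j=o(t_k)$ and hence $a_{k,j}\to0$ for $j\ge2$. The additional assumption then forces $a_{k,1}\to0$. ∎

For a convex polynomial $h$, let $\deg_dh$ be the maximum of $1$ and the degree of $s\mapsto h(sd)$. Thus, $\deg_dh=1$ if and only if $h$ is affine along $d$. This number is invariant under translations, since $h(y+sd)\le\frac12h(2y)+\frac12h(2sd)$ and $h$ has an affine minorant. The next lemma is a version at infinity of Schulz's local normal form for convex functions of finite type [16], and the proof follows his idea.

**Lemma 2.3.** *Let $h$ be a convex polynomial.*

(a) *For each integer $q\ge1$, the set $E_q(h):=\{d\mid\deg_dh\le q\}$ is a linear subspace.*

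(b) *If $q:=\deg_dh\ge2$, there are $c>0$ and a neighborhood $U$ of $d$ such that $\tilde h(sv)\ge cs^q$ for all $v\in U$ and $s\ge1/c$.*

*Proof.* We have $d\in E_q(h)$ if and only if $\tilde h(sd)=O(|s|^q)$ as $|s|\to\infty$. Hence, (a) follows from $0\le\tilde h(s(d+e))\le\frac12\tilde h(2sd)+\frac12\tilde h(2se)$.

For (b), use coordinates with respect to a basis $b^1,\dots,b^m$ such that each of the nested spaces $E_{q'}(h)$ is spanned by basis vectors. Put $q_j:=\deg_{b^j}h$. As $\tilde h$ is constant along $E_1(h)$, we discard the coordinates with $q_j=1$. Define
$$\varrho(z):=\sum_j|z_j|^{q_j},\qquad T_\lambda z:=(\lambda^{1/q_j}z_j)_j.$$
Convexity gives $0\le\tilde h\le C(1+\varrho)$, so $\lambda^{-1}\tilde h(T_\lambda z)$ stays bounded as $\lambda\to\infty$ for each $z$. Consequently, each monomial $z^\alpha$ of $\tilde h$ satisfies $\sum_j\alpha_j/q_j\le1$. Hence, $\lambda^{-1}\tilde h\circ T_\lambda$ converges locally uniformly to a convex polynomial $h_\infty\ge0$ with $h_\infty\circ T_\lambda=\lambda h_\infty$.

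The zero set of $h_\infty$ is convex and contains $0$. It is a subspace, because a polynomial that vanishes on a segment vanishes on the whole line. It is also invariant under the diagonal map $T_2$. If it were nontrivial, it would contain an eigenvector $e$ of $T_2$. All nonzero coordinates of $e$ would share one value $q_j=q'$, so that $\deg_eh=q'$. Then $h_\infty(e)=\lim_{s\to\infty}s^{-q'}\tilde h(se)>0$, a contradiction.

Thus, $h_\infty$ is positive on the compact set $\{\varrho=1\}$. It follows that $\tilde h(z)\ge c'\varrho(z)$ for some $c'>0$ whenever $\varrho(z)$ is large. Since $d$ has a nonzero coordinate with $q_j=q$, this proves (b). ∎

## 3 The optimistic bilevel problem and its inexact reformulations

Let $F,f\colon\mathbb R^n\times\mathbb R^m\to\mathbb R$ and $g\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^p$ be continuously differentiable, and let $X\subset\mathbb R^n$ be nonempty and closed. The lower-level problem
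$$\min_y\{f(x,y)\mid g(x,y)\le0\}\tag{P(x)}$$
has feasible set $\Gamma(x)$, optimal value $\varphi(x)$, solution set $\Psi(x)$, and Lagrangian $L(x,y,u):=f(x,y)+u^\top g(x,y)$. Throughout the paper, we assume for each $x\in X$ that $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex, that Slater's condition holds, and that $\Psi(x)\neq\emptyset$.

The optimistic bilevel problem and its *high-point relaxation* minimize $F$ over
$$M:=\{(x,y)\mid x\in X,\ y\in\Psi(x)\}\quad\text{and}\quad H:=\{(x,y)\mid x\in X,\ y\in\Gamma(x)\},$$
respectively. The relaxation ignores the follower's objective.

Given a tolerance $\varepsilon\ge0$, each reformulation minimizes $F(x,y)$ subject to $x\in X$, $u\ge0$, $g(x,y)\le\varepsilon$, and one of the following systems:
$$
\begin{array}{ll}
(\mathrm{KKT}_\varepsilon)&\|\nabla_2L(x,y,u)\|\le\varepsilon,\quad|u^\top g(x,y)|\le\varepsilon,\\[2pt]
(\mathrm{LD}_\varepsilon)&f(x,y)\le\inf_zL(x,z,u)+\varepsilon,\\[2pt]
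(\mathrm{WD}_\varepsilon)&\|\nabla_2L(x,z,u)\|\le\varepsilon,\quad f(x,y)\le L(x,z,u)+\varepsilon,\\[2pt]
(\mathrm{MWD}_\varepsilon)&\|\nabla_2L(x,z,u)\|\le\varepsilon,\quad f(x,y)\le f(x,z)+\varepsilon,\quad u^\top g(x,z)\ge-\varepsilon,\\[2pt]
(\mathrm{EMWD}_\varepsilon)&\|\nabla_2L(x,z,u)\|\le\varepsilon,\quad f(x,y)\le f(x,z)+\varepsilon,\quad u_ig_i(x,z)\ge-\varepsilon\ \ \forall i.
\end{array}
$$
For $\varepsilon=0$, the first four are the KKT, Lagrange, Wolfe, and Mond–Weir reformulations compared in [6]. The last is the extended Mond–Weir reformulation from [13].

Our basic tool is an inexact form of weak duality. For $x\in X$, $y\in\Gamma(x)$, $u\ge0$, and $r:=\nabla_2L(x,z,u)$,
$$
\begin{aligned}
L(x,z,u)+B_{f(x,\cdot)}(y,z)+\sum_iu_iB_{g_i(x,\cdot)}(y,z)&=L(x,y,u)+r^\top(z-y)\\
&\le f(x,y)+\|r\|\,\|z-y\|.
\end{aligned}\tag{3.1}
$$
The last term need not be small when $r$ is small.

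**Example 3.1.** Let $X=[0,1]$ and $F(x,y)=x+y$, and let the follower solve $\min_y\{-y\mid y-1-x\le0,\ -y\le0\}$. The bilevel problem has optimal value $1$. For $\varepsilon>0$, take $(x,y)=(0,0)$, $u=(1+\varepsilon,0)$, and $z=1+1/\varepsilon$. Then $\nabla_2L(x,z,u)=\varepsilon$ and $L(x,z,u)=0=f(x,y)$. Hence, $(\mathrm{WD}_\varepsilon)$ has optimal value $0$ for every $\varepsilon>0$ even if all constraints other than stationarity are enforced exactly.

## 4 Wolfe and Mond–Weir duality with inexact stationarity

In this section, $x\in X$ is fixed and omitted from the notation. We write $g_0:=f$, and $\nabla L$ denotes the gradient with respect to $z$. The inexact dual values
$$
\begin{aligned}
\omega_{\rm w}(\varepsilon)&:=\sup\{L(z,u)\mid u\ge0,\ \|\nabla L(z,u)\|\le\varepsilon\},\\
\omega_{\rm mw}(\varepsilon)&:=\sup\{f(z)\mid u\ge0,\ \|\nabla L(z,u)\|\le\varepsilon,\ u^\top g(z)\ge-\varepsilon\}
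\end{aligned}
$$
are nondecreasing in $\varepsilon$ and equal $\varphi$ at $\varepsilon=0$. Let $\omega^+_{\rm w}$ and $\omega^+_{\rm mw}$ be their limits as $\varepsilon\downarrow0$. A point $y$ extends to a feasible point of $(\mathrm{WD}_\varepsilon)$ for every $\varepsilon>0$ if and only if $y\in\Gamma$ and $f(y)\le\omega^+_{\rm w}$. The same holds for $(\mathrm{MWD}_\varepsilon)$ and $\omega^+_{\rm mw}$.

We call Wolfe duality *stable* if $\omega_{\rm w}(\varepsilon)\le\varphi+R\varepsilon$ for some $R$ and all small $\varepsilon>0$. It *collapses* if $\omega_{\rm w}(\varepsilon)=\infty$ for all $\varepsilon>0$. For the sets
$$Z(\varepsilon):=\{z\mid\exists u\ge0\colon\ \|\nabla L(z,u)\|\le\varepsilon,\ L(z,u)\ge\varphi\},$$
estimate (3.1) with $y\in\Psi$ shows that
$$Z(\varepsilon_0)\text{ bounded}\quad\Longrightarrow\quad\exists R\ \forall\varepsilon\in[0,\varepsilon_0]\colon\ \omega_{\rm w}(\varepsilon)\le\varphi+R\varepsilon.\tag{4.1}$$

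### 4.1 Problems with bounded variables

If the constraints include finite bounds on $y$, two numbers that depend only on $f$ decide the matter:
$$
\kappa:=\liminf_{\|z\|\to\infty}\frac{B_f(0,z)}{\|z\|},\qquad
\nu:=\sup\Big\{\limsup_{k\to\infty}f(z^k)\ \Big|\ \|z^k\|\to\infty,\ \frac{\nabla f(z^k)^\top z^k}{\|z^k\|}\to0\Big\}.
$$
Here, $\sup\emptyset=-\infty$.

**Theorem 4.1.** *Assume that the affine constraints among $g(y)\le0$ describe a bounded set.*

(a) *We have $\omega_{\rm w}(\varepsilon)=\infty$ for $\varepsilon>\kappa$. For each $\varepsilon_0<\kappa$, there is $R$ such that $\omega_{\rm w}(\varepsilon)\le\varphi+R\varepsilon$ on $[0,\varepsilon_0]$.*

(b) *We have $\omega^+_{\rm mw}=\max\{\varphi,\nu\}$.*

*Proof.* Fix $\bar y\in\Psi$, and write the affine constraints as $Ay\le b$. Since $Ad\le0$ implies $d=0$, the rows of $A$ positively span $\mathbb R^m$. Representing the signed unit vectors, we find $C$ such that every $a\in\mathbb R^m$ equals $A^\top u$ for some $u\ge0$ with $\|u\|\le C\|a\|$.

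Let $\varepsilon>0$, $t_k:=\|z^k\|\to\infty$, and $B_f(0,z^k)=O(t_k)$. By Lemma 2.1, the vector $\varepsilon z^k/t_k-\nabla f(z^k)$ is $o(t_k)$. Represent it as above, and set the remaining multipliers to zero. This gives $u^k\ge0$ with $u^k=o(t_k)$ and
$$\|\nabla L(z^k,u^k)\|=\varepsilon,\qquad(u^k)^\top g(z^k)=\varepsilon t_k-\nabla f(z^k)^\top z^k+o(t_k).\tag{4.2}$$

(a) For $\varepsilon>\kappa$, apply (4.2) to a sequence that realizes $\kappa$. Then
$$L(z^k,u^k)=\varepsilon t_k-B_f(0,z^k)+o(t_k)\to\infty.$$
By (3.1), each $z\in Z(\varepsilon_0)$ satisfies $B_f(\bar y,z)\le\varepsilon_0\|z-\bar y\|$. If $Z(\varepsilon_0)$ is unbounded, Lemma 2.1 therefore gives $\kappa\le\varepsilon_0$. The second claim now follows from (4.1).

(b) Take a sequence as in the definition of $\nu$ with $f(z^k)\ge\varphi$. Then $B_f(0,z^k)=o(t_k)$, and (4.2) gives $(u^k)^\top g(z^k)\ge0$ for large $k$. Hence, $\omega_{\rm mw}(\varepsilon)\ge\max\{\varphi,\nu\}$ for each $\varepsilon>0$.

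Conversely, let $\varphi<\alpha<\omega^+_{\rm mw}$. There are pairs $(z^k,u^k)$, admissible for tolerances $\varepsilon_k\downarrow0$, with $f(z^k)\ge\alpha$. By (3.1),
$$\nabla f(z^k)^\top(z^k-\bar y)=\big(f(z^k)-\varphi\big)+B_f(\bar y,z^k)\le\varepsilon_k(1+\|z^k-\bar y\|).$$
Thus, $\|z^k\|\to\infty$, and both nonnegative summands are $o(\|z^k\|)$. Lemma 2.1 gives $\nabla f(z^k)^\top z^k=o(\|z^k\|)$, so $\nu\ge\alpha$. ∎

**Example 4.2.** Suppose that $\pi(s):=f(sd)$ grows at most linearly as $s\to\infty$ for some $d\ne0$. Then $\pi'(s)$ and $\pi(s)/s$ have the same finite limit, so $\kappa=0$. Hence, Wolfe duality over a box collapses for linear, logistic, and Huber objectives. It also collapses for the strictly convex, coercive function $\sqrt{1+\|y\|^2}$.

Strongly convex functions have $\kappa=\infty$. For $f(y)=(1+|y|)\ln(1+|y|)-|y|$ on $\mathbb R$, we have $B_f(0,z)=|z|-\ln(1+|z|)$, so the critical tolerance is $\kappa=1$. Every coercive convex $f$ has $\nu=-\infty$, since $\nabla f(z)^\top z\ge f(z)-f(0)$ grows at least linearly.

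### 4.2 Problems with semialgebraic data

Without linear bounds, the multipliers cannot be adjusted as freely as in (4.2). For semialgebraic data, the dichotomy persists nevertheless. We use two standard facts, see [3, 7]. A continuous semialgebraic function on $\mathbb R^m$ has polynomial growth. A semialgebraic function on a half-line is eventually zero or asymptotic to $ct^\gamma$ for some $c\ne0$ and $\gamma\in\mathbb Q$.

**Theorem 4.3.** *Let $f$ and $g$ be semialgebraic, and let $\Psi$ be bounded. Then Wolfe duality is either stable or collapses.*

*Proof.* We may assume that $0\in\Psi$ and $\varphi=0$. Suppose that Wolfe duality is not stable. By (4.1), $Z(\varepsilon)$ is unbounded for each $\varepsilon>0$. Hence, the semialgebraic function
$$\rho(t):=\inf\big(\{1\}\cup\{\varepsilon>0\mid Z(\varepsilon)\text{ contains a point of norm }t\}\big)$$
satisfies $\liminf_{t\to\infty}\rho(t)=0$. Thus, there is $a\in(0,\frac12)$ with $\rho(t)<t^{-2a}$ for large $t$. Choose $z^t$ and $u^t\ge0$ with
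$$\|z^t\|=t,\qquad\|\nabla L(z^t,u^t)\|\le t^{-2a},\qquad L(z^t,u^t)\ge0.$$
On the closed ball $U_t$ of radius $t/2$ around $z^t$, convexity gives
$$L(\cdot,u^t)\ge L(z^t,u^t)-t^{1-2a}.\tag{4.3}$$

Let $G(z):=\sum_{i=0}^p\max\{g_i(z),0\}^2$, which is continuously differentiable. The convex function $\max_{0\le i\le p}g_i$ has the nonempty bounded sublevel set $\Psi$, so it grows at least linearly. Hence, there are $c,N>0$ with $1\le ct^2\le G\le t^N$ on $U_t$ for large $t$.

Fix $\varepsilon>0$, and let $z$ minimize
$$L(\cdot,u^t)+t^{1-a}\ln G+\varepsilon\|\cdot-z^t\|$$
over $U_t$. At the center, this function is at most $L(z^t,u^t)+Nt^{1-a}\ln t$. On the boundary, it is at least $L(z^t,u^t)-t^{1-2a}+\varepsilon t/2$. So $z$ is an interior point for large $t$. With $\tau_i:=2t^{1-a}\max\{g_i(z),0\}/G(z)$, we obtain
$$\Big\|\nabla L(z,u^t)+\sum_{i=0}^p\tau_i\nabla g_i(z)\Big\|\le\varepsilon,\qquad\sum_{i=0}^p\tau_ig_i(z)=2t^{1-a}.$$
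Moreover, $\tau_0\le2t^{1-a}/\sqrt{G(z)}\le1$ for large $t$.

Put $u_i:=(u_i^t+\tau_i)/(1+\tau_0)$ for $i\ge1$. Then $(1+\tau_0)L(\cdot,u)=L(\cdot,u^t)+\sum_{i=0}^p\tau_ig_i$. Together with (4.3), this yields $\|\nabla L(z,u)\|\le\varepsilon$ and $L(z,u)\ge t^{1-a}-\frac12t^{1-2a}$. Letting $t\to\infty$ gives $\omega_{\rm w}(\varepsilon)=\infty$. ∎

Neither assumption of the theorem can be omitted.

**Example 4.4.** On $\mathbb R^2$, let $h(w):=w_1^2/w_2$ if $w\neq0$ and $w_1^2\le w_2$, let $h(0):=0$, and let $h:=\infty$ elsewhere. This function is closed and convex, with values in $[0,1]$ on its domain. Its Moreau envelope $f(y):=\min_w\{h(w)+\frac12\|w-y\|^2\}$ is convex, continuously differentiable, and semialgebraic. It satisfies
$$0=f(0)\le f(z)\le1+\tfrac12\|\nabla f(z)\|^2.$$
For $s>0$, the vector $\xi:=(2/s,-1/s^2)$ is a subgradient of $h$ at $w:=(s,s^2)$. Hence, $\nabla f(w+\xi)=\xi$ and $f(w+\xi)\ge1$. Without constraints, we thus have $\varphi=0$ and $\omega_{\rm w}^+=1$. Here, $\Psi$ is unbounded.

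Now add the constraint $g(y):=e^{\|y\|^2}-e^4\le0$, which makes $\Psi$ bounded but is not semialgebraic. The two summands of $\nabla L(z,u)=\nabla f(z)+2ue^{\|z\|^2}z$ have a nonnegative inner product. If $\|\nabla L(z,u)\|\le\varepsilon$, each therefore has norm at most $\varepsilon$. Since $g(z)\le0$ for $\|z\|\le2$, this gives $L(z,u)\le1+\varepsilon^2/2+\varepsilon/4$. Again, $\varphi=0$ and $\omega_{\rm w}^+=1$.

For Mond–Weir duality, there is no such dichotomy even with quadratic data.

**Example 4.5.** The problem $\min\{y_1^2\mid(y_1-2)^2\le1,\ y_2^2\le1\}$ has $\varphi=1$. Let $\varepsilon\in(0,1]$. If $r=\nabla L(z,u)$ has norm at most $\varepsilon$, then $z_1=(4u_1+r_1)/(2+2u_1)\in(-2,2)$. Each $z_1\in[0,2)$ is attained with $r_1=0$. The condition $u^\top g(z)\ge0$ can then be met by taking $z_2$ large and $u_2=\varepsilon/(2z_2)$. Hence, $\omega_{\rm mw}(\varepsilon)=4$. In the limit, the reformulation accepts exactly the half $[1,2]\times[-1,1]$ of the feasible set.

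### 4.3 Problems with polynomial data

For polynomial data, we can decide which alternative occurs, and no boundedness assumption is needed.

**Definition 4.6.** Let $g_0,\dots,g_p$ be convex polynomials. A direction $d$ is *critical* if $f$ is affine along $d$, not all of $g_0,\dots,g_p$ are constant along $d$, and there is no $e\in\mathbb R^m$ with
$$
\begin{aligned}
&\deg_eg_i\le\deg_dg_i\quad\text{for }i=0,\dots,p,\\
&\nabla f(0)^\top e<0,\qquad\nabla g_i(0)^\top e\le0\quad\text{for all }i\ge1\text{ with }\deg_dg_i=1.
\end{aligned}\tag{4.4}
$$

The inner products in (4.4) are slopes of functions that are affine along $e$. The definition is therefore invariant under translations.

**Theorem 4.7.** *Let $f$ and $g$ be polynomial. If a critical direction exists, then Wolfe duality collapses. Otherwise, it is stable.*

*Proof.* We may assume that $0\in\Psi$ and $\varphi=0$. For a direction $d$, write $q_i:=\deg_dg_i$, $I:=\{i\ge1\mid q_i=1\}$, and $J:=\{i\ge1\mid q_i\ge2\}$.

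*Step 1: if Wolfe duality is not stable, a critical direction exists.* Let $N$ be the subspace of directions along which all of $g_0,\dots,g_p$ are constant. Since $L$ and $\nabla L$ are invariant under translations by $N$, implication (4.1) also holds with $Z(\varepsilon_0)\cap N^\perp$ in place of $Z(\varepsilon_0)$. Hence, there are $z^k\in N^\perp$ and $u^k\ge0$ with
$$t_k:=\|z^k\|\to\infty,\quad z^k/t_k\to d,\quad r^k:=\nabla L(z^k,u^k)\to0,\quad L(z^k,u^k)\ge0.$$
In particular, $d\notin N$. Put $u_0^k:=1$. By (3.1) with $y=0$ and Lemma 2.2(a), $u_i^k\tilde g_i(z^k)=o(t_k)$ for $i=0,\dots,p$. Lemma 2.3(b) gives
$$u_i^kt_k^{q_i}=o(t_k)\quad\text{whenever }q_i\ge2.\tag{4.5}$$
As $u_0^k=1$, this forces $q_0=1$.

Suppose that $e$ solves (4.4). Then $f(t_ke)=t_k\nabla f(0)^\top e$ and $g_i(t_ke)\le0$ for $i\in I$. For $j\in J$, (4.5) gives $u_j^kg_j(t_ke)=o(t_k)$. By convexity,
$$t_k\nabla f(0)^\top e+o(t_k)\ge L(t_ke,u^k)\ge L(z^k,u^k)+(r^k)^\top(t_ke-z^k)\ge-o(t_k).$$
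This contradicts $\nabla f(0)^\top e<0$. Hence, $d$ is critical.

*Step 2: a critical direction $d$ causes collapse.* The subspace $V:=\bigcap_{i=0}^pE_{q_i}(g_i)$ contains $d$. By Farkas' lemma on $V$, there is $\bar u\ge0$, supported on $I$, with $\nabla L(0,\bar u)\perp V$. In particular, $L(\cdot,\bar u)$ is constant along $d$.

We choose weights $\theta_1,\dots,\theta_p>0$, a number $\gamma\ge0$, and a closed ball $U$ of radius $\rho>0$ around $d$ as follows. With $a:=\sum_{i\in I}\theta_i\nabla g_i(0)$, we require
$$a^\top v+\gamma>0,\qquad\sum_{j\in J}\theta_jt^{-q_j}\tilde g_j(tv)\ge\gamma\qquad\text{for all }v\in U\text{ and large }t.\tag{4.6}$$
If $J\ne\emptyset$, apply Lemma 2.3(b) to one index $j\in J$ and make $\theta_j$ large. If $J=\emptyset$, some $g_i$ with $i\in I$ has a nonzero slope along $d$, since otherwise $f$ would be constant along $d$ as well. We then choose $\theta$ with $a^\top d\ne0$, replace $d$ by $-d$ if necessary, and take $\gamma=0$.

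For $\eta>0$, define
$$u_i(t):=\bar u_i+\eta\,\theta_i\,t^{1-q_i},\qquad\ell_t(v):=t^{-1}L(tv,u(t)).$$
As $t\to\infty$, we have $\ell_t(d)\to\eta\beta$, where $\beta:=\lim_t\sum_{i\ge1}\theta_it^{-q_i}g_i(td)$ is finite and independent of $\eta$. Given $\varepsilon>0$, fix $\eta>0$ with $\eta\beta<\varepsilon\rho$.

We claim that
$$\liminf_{t\to\infty}\ \min_{v\in U}\ell_t(v)>0.\tag{4.7}$$
By compactness, it suffices to consider sequences $t\to\infty$ and $v^t\to v$ in $U$. Splitting each function into its affine part at $0$ and its nonnegative remainder gives
$$\ell_t(v^t)\ge o(1)+\big(\nabla L(0,\bar u)+\eta a\big)^\top v+t^{-1}\tilde f(tv^t)+\eta\sum_{i\ge1}\theta_it^{-q_i}\tilde g_i(tv^t).$$
If $v\notin V$, then $\deg_vg_i>q_i$ for some $i\ge0$, and the right-hand side tends to $\infty$ by Lemma 2.3(b). If $v\in V$, its lower limit is at least $\eta(a^\top v+\gamma)>0$ by (4.6). This proves (4.7).

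For large $t$, the function $\ell_t+\varepsilon\|\cdot-d\|$ is smaller than $\varepsilon\rho$ at $d$ and larger than $\varepsilon\rho$ on the boundary of $U$. It therefore attains its minimum over $U$ at an interior point $v^t$, and
$$\|\nabla L(tv^t,u(t))\|=\|\nabla\ell_t(v^t)\|\le\varepsilon.$$
By (4.7), $L(tv^t,u(t))=t\,\ell_t(v^t)\to\infty$. Hence, $\omega_{\rm w}(\varepsilon)=\infty$. ∎

**Example 4.8.** (a) If all data functions are affine along $d$ and not all are constant along $d$, then $d$ is critical. Indeed, a solution of (4.4) would give a feasible ray along which $f\to-\infty$. Hence, Wolfe duality collapses for linear programs with a nonzero constraint matrix. It also collapses for soft-margin support vector machines, where one takes $d$ along a slack variable.

(b) Consider the single constraint $y_1^2+y_2^4\le1$. For $f(y)=y_1$, the vector $e=(-1,0)$ solves (4.4) for every $d\ne0$, so Wolfe duality is stable. For $f(y)=y_2$, the direction $d=(1,0)$ is critical, so it collapses. By Theorem 4.1, adding redundant bounds on $y$ makes the first problem collapse as well.

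The criterion is combinatorial by necessity. The following reduction uses a moment-curve encoding of subset sum that is standard in degeneracy testing, cf. [10].

**Corollary 4.9.** *Deciding whether Wolfe duality collapses is NP-hard, even for problems $\min\{c^\top y\mid(a_i^\top y)^2\le1,\ i=1,\dots,p\}$ with a bounded feasible set.*

*Proof.* The vectors $a_i$ span $\mathbb R^m$, and $\deg_dg_i=1$ if and only if $a_i^\top d=0$. So $d\ne0$ is critical if and only if $c\in\operatorname{span}\{a_i\mid a_i^\top d=0\}$. Thus, collapse occurs if and only if $c$ lies in the span of $m-1$ of the vectors $a_i$.

Given distinct integers $s_1,\dots,s_p$, an integer $\sigma$, and $2\le m\le p$, put $a_i:=(1,s_i,\dots,s_i^{m-1})$ and $c:=(0,\dots,0,1,\sigma)$. For $|I|=m-1$, the vectors $a_i$, $i\in I$, span the hyperplane orthogonal to the coefficient vector of $\prod_{i\in I}(s-s_i)$. This hyperplane contains $c$ if and only if $\sum_{i\in I}s_i=\sigma$. Subset sum with prescribed cardinality is NP-hard, which proves the claim. ∎

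## 5 Consequences for the single-level reformulations

### 5.1 The limit problems

We now let $x$ vary. For each reformulation, let $S(\varepsilon)$ be the projection of its feasible set onto the variables $(x,y)$, and call $\bigcap_{\varepsilon>0}\operatorname{cl}S(\varepsilon)$ its *limit set*. We denote the five limit sets by $M_{\rm kkt}$, $M_{\rm ld}$, $M_{\rm w}$, $M_{\rm mw}$, and $M_{\rm emw}$.

**Theorem 5.1.** *Let $X$ be compact, and let $f(x,\cdot)$ be a polynomial of degree at most $D$ for each $x\in X$. Assume that the lower-level constraints include a linear system that is independent of $x$ and describes a bounded set. Then the optimal value of each reformulation converges, as $\varepsilon\downarrow0$, to the minimum of $F$ over its limit set. Moreover:*

(a) $M_{\rm kkt}=M_{\rm ld}=M$.

(b) $M_{\rm w}=M\cup\{(x,y)\in H\mid f(x,\cdot)\text{ is affine along some }d\ne0\}$.

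(c) $M_{\rm mw}=M\cup\{(x,y)\in H\mid f(x,\cdot)\text{ is constant along some }d\ne0\}$.

(d) *If $f$ is independent of $x$ and $g(x,y)=Ay-b(x)$, then $M_{\rm emw}=M$.*

*Proof.* Taking $z=y$ and a lower-level Lagrange multiplier shows that $M\subset S(\varepsilon)$ in all five cases. The sets $\operatorname{cl}S(\varepsilon)$ are thus nonempty, compact, and nested. This gives the convergence of the optimal values.

Let $(x,y)\in H$, and let $f(x,\cdot)$ be affine along a unit vector $d$. Then $\nabla_2f(x,y+sd)$ does not depend on $s$. As in the proof of Theorem 4.1, there is $u\ge0$, supported on the bounded linear system, with $\nabla_2L(x,y+sd,u)=\varepsilon d$ for all $s$. Hence, $L(x,y+sd,u)\to\infty$ as $s\to\infty$. If $f(x,\cdot)$ is constant along $d$, then also $u^\top g(x,y+sd)\to\infty$. Choosing $z=y+sd$ with $s$ large proves "$\supset$" in (b) and (c).

For the converse inclusions, let $(\bar x,\bar y)\notin M$ belong to one of the limit sets. Then $(\bar x,\bar y)\in H$, and there are feasible points for tolerances $\varepsilon_k\downarrow0$ with $(x^k,y^k)\to(\bar x,\bar y)$. By interpolation, $f_k:=f(x^k,\cdot)$ converges coefficientwise to $f(\bar x,\cdot)$. Slater's condition provides $\hat y$ with $g(\bar x,\hat y)<0$ and $f(\bar x,\hat y)<f(\bar x,\bar y)$. So there is $\delta>0$ such that, for large $k$,
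$$\hat y\in\Gamma(x^k),\qquad f_k(y^k)-\varepsilon_k\ge f_k(\hat y)+\delta.\tag{5.1}$$

For $(\mathrm{LD}_\varepsilon)$, this contradicts $\inf_zL(x^k,z,u^k)\le f_k(\hat y)$. For $(\mathrm{WD}_\varepsilon)$, (3.1) and (5.1) give
$$\delta+B_{f_k}(\hat y,z^k)\le\varepsilon_k\|z^k-\hat y\|.$$
Hence, $\|z^k\|\to\infty$, and Lemma 2.2(b), applied along a subsequence, proves (b). Feasible points of $(\mathrm{KKT}_\varepsilon)$ are feasible for $(\mathrm{WD}_\varepsilon)$ with $z=y$. Since $y^k$ is bounded, this case cannot occur, and (a) follows.

For $(\mathrm{MWD}_\varepsilon)$, we obtain $f_k(z^k)-f_k(\hat y)\ge\delta$ and
$$\nabla f_k(z^k)^\top(z^k-\hat y)=\big(f_k(z^k)-f_k(\hat y)\big)+B_{f_k}(\hat y,z^k)\le\varepsilon_k(1+\|z^k-\hat y\|).\tag{5.2}$$
Again $\|z^k\|\to\infty$, and both summands are $o(\|z^k\|)$. By Lemma 2.2(b), $f(\bar x,\cdot)$ is constant along each accumulation point of $(z^k-\hat y)/\|z^k-\hat y\|$. This proves (c).

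For (d), let $N$ be the subspace of directions along which $f$ is constant. Let $P$ be the orthogonal projector onto $N^\perp$, and put $w^k:=P(z^k-\hat y)$. The linear system
$$Pe=w^k,\qquad Ae\ge\min\{0,A(z^k-\hat y)\}$$
is solved by $z^k-\hat y$, and $e=0$ satisfies its inequalities. By Hoffman's bound [9], the distance to the solution set of a solvable linear system is at most a constant times the residual, uniformly in the right-hand side. Hence, there are solutions $e^k$ with $\|e^k\|\le C\|w^k\|$.

Since $A(z^k-\hat y)\ge g(x^k,z^k)$, the constraints of $(\mathrm{EMWD}_\varepsilon)$ give $(u^k)^\top Ae^k\ge-p\varepsilon_k$. The function $f$ has the same value and gradient at $z^k$ and $\hat y+w^k$, and this gradient lies in $N^\perp$. Therefore, $f(\hat y+w^k)-f(\hat y)\ge\delta$ and
$$\nabla f(\hat y+w^k)^\top w^k=\nabla f(z^k)^\top e^k\le\varepsilon_k(p+C\|w^k\|).$$
Up to constants, this is (5.2) with $\hat y+w^k$ in place of $z^k$. So $f$ is constant along a unit vector in $N^\perp$, a contradiction. ∎

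Assertion (d) does not extend to objectives that depend on $x$.

**Example 5.2.** Let $X=[0,1]$, and let the follower minimize $y_1+xy_2$ over $[0,1]^2$. For $0<x\le\min\{\varepsilon,1\}$, take $z=(0,2/x)$, the multiplier $1$ for $-y_1\le0$, and all other multipliers zero. Every $y\in[0,1]^2$ is then feasible for $(\mathrm{EMWD}_\varepsilon)$. Hence, $\{0\}\times[0,1]^2\subset M_{\rm emw}$, although $\Psi(0)=\{0\}\times[0,1]$.

**Remark 5.3.** In the proof of Theorem 5.1, every limit point outside $M$ requires $\|z^k\|\to\infty$. Adding a constraint $\|z-y\|\le R$ therefore gives $M_{\rm w}=M_{\rm mw}=M$, even for nonpolynomial $f$. This constraint removes no point of $M$, because $z=y$ remains available.

### 5.2 Penalty and augmented Lagrangian functions

One might hope that local methods are unaffected, since the offending points have large $z$. For penalty methods, this is not so. Let
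$$f(x,y)=c^\top y\ \text{ with }c\ne0,\qquad g(x,y)=Ay-b(x),$$
and denote the rows of $A$ by $a_i^\top$. We keep the constraints $(x,y)\in H$ and $u\ge0$ and move the others into the objective:
$$
\begin{aligned}
\Theta_{\rm w}(x,y,z,u)&:=F(x,y)+\Pi\big(c^\top y-L(x,z,u),\ c+A^\top u\big),\\
\Theta_{\rm mw}(x,y,z,u)&:=F(x,y)+\Pi\big(c^\top(y-z),\ u^\top g(x,z),\ c+A^\top u\big).
\end{aligned}
$$
Here, $\Pi$ is any continuously differentiable function. This covers quadratic penalties and augmented Lagrangians with arbitrary parameters and multiplier estimates.

**Theorem 5.4.** *If $(x,y,z,u)$ is a local minimizer of $\Theta_{\rm w}$ on $H\times\mathbb R^m\times\mathbb R^p_+$, then $\nabla F(x,y)^\top\xi\ge0$ for all $\xi$ in the tangent cone to $H$ at $(x,y)$. The same holds for $\Theta_{\rm mw}$ if no $a_i$ is a multiple of $c$.*

*Proof.* It suffices to show that the gradient of the penalty term with respect to $(x,y)$ vanishes. At the given point, let $\lambda$ be the derivative of $\Pi$ with respect to its first argument, and let $w$ be its gradient with respect to the last block.

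For $\Theta_{\rm w}$, stationarity in $z$ gives $\lambda(c+A^\top u)=0$. Suppose that $\lambda\ne0$. Then $A^\top u=-c$, so the arguments of $\Pi$ do not change with $z$. Hence, $(x,y,z',u)$ is a local minimizer for all $z'$ near $z$, with the same $\lambda$ and $w$. As $c\ne0$, there is $i$ with $u_i>0$ and $a_i\ne0$. Stationarity in $u_i$ gives
$$\lambda\big(a_i^\top z'-b_i(x)\big)=a_i^\top w\qquad\text{for all }z'\text{ near }z,$$
which is impossible. Thus, $\lambda=0$, as required.

For $\Theta_{\rm mw}$, let $\mu$ be the derivative of $\Pi$ with respect to its second argument. Stationarity in $z$ gives $\lambda c=\mu A^\top u$. Suppose that $\mu u_i\ne0$ for some $i$, and choose $d$ with $c^\top d=0\ne a_i^\top d$. Then $u^\top Ad=0$, so the arguments of $\Pi$ do not change along $z+sd$. As before, stationarity in $u_i$ gives
$$\mu\big(a_i^\top(z+sd)-b_i(x)\big)=-a_i^\top w\qquad\text{for all small }|s|,$$
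a contradiction. Hence, $\mu u=0$, and then $\lambda=0$. This proves the claim. ∎

If $F$ and $H$ are convex, as in linear bilevel optimization, all these local minimizers solve the high-point relaxation. Unless some solution of that relaxation already lies in $M$, no sequence of such local minimizers has $(x,y)$-components that accumulate in $M$, however the parameters are updated.

For this linear class, the Wolfe dual reformulation can be repaired by eliminating $z$ with the exact stationarity equation. This gives the Lagrange dual reformulation, see [6, Section 4.2]. Theorems 5.1 and 5.4 show that the elimination matters as soon as the equation is imposed inexactly.

### 5.3 A short comparison

Table 1 lists the limit sets in the setting of Theorem 5.1(d). Recall that $M$ is the bilevel feasible set and that $H$ ignores the follower's objective.

| Polynomial lower-level objective | KKT, LD | WD | MWD | EMWD |
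|---|---|---|---|---|
| strictly convex | $M$ | $M$ | $M$ | $M$ |
| affine along some line, constant along none | $M$ | $H$ | $M$ | $M$ |
| constant along some line (e.g., linear with $m\ge2$) | $M$ | $H$ | $H$ | $M$ |

*Table 1: Limit sets of the reformulations as the tolerance vanishes.*

Among the three reformulations that contain $z$, the extended Mond–Weir version is the most robust and the Wolfe version the least. The experiments on linear bilevel problems in [13] rank these three in the same order. We do not claim that tolerances caused the differences observed there.

## 6 Conclusions

The Wolfe and Mond–Weir dual reformulations have a defect that the KKT and Lagrange dual reformulations do not share. An arbitrarily small violation of dual stationarity can remove the follower's objective from the problem. We have characterized this behavior for problems with bounded variables and, in the Wolfe case, for all convex polynomial data satisfying our standing assumptions. In computations, $z$ should be bounded or eliminated, and lower-level optimality of the output should be checked directly.

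Two questions remain open. We have no formula for $\omega^+_{\rm mw}$ in the absence of linear bounds, where Example 4.5 shows that intermediate values occur for quadratic data. We also do not know whether Theorem 5.1(d) extends to convex quadratic constraints.
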